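# A short proof of the last exit time theorem for Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_\varepsilon$ be the last time the empirical measure of an i.i.d. sample is at distance at least $\varepsilon$ from the true law, in the supremum norm over a permissible Donsker class with finite centered envelope. We give a short proof that $\varepsilon^2N_\varepsilon$ converges in distribution to the squared supremum norm of the Kiefer-Müller process, the general result of Atlagh, Broniatowski and Celant. The proof applies one first passage inequality twice and passes to the limit at finitely many times only. It uses no invariance principle and no equicontinuity estimate.

AMS Classification: Primary 60F05; Secondary 60G50, 62G30.

Keywords: Last exit time, Glivenko-Cantelli statistics, Donsker class, First passage, Kiefer-Müller process.

## 1 Introduction

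A strongly consistent estimate makes only finitely many errors of size $\varepsilon$ or more, and the time $N_\varepsilon$ of the last one measures its speed of convergence. Limit laws for such times were found by [Robbins *et al.*, 1968] for one-sided errors of a sample mean, by [Stute, 1983] for M-estimates, and by [Hjort and Fenstad, 1992] for vector estimates and the empirical distribution function. Proposition 2 of [Atlagh *et al.*, n.d.] states the limit law for the Glivenko-Cantelli statistics indexed by any permissible Donsker class with finite centered envelope. We prove that theorem under the same hypotheses.

The argument of [Atlagh *et al.*, n.d.] imports the weak convergence of the sequential empirical process from [Sheehy and Wellner, 1992]. It must then show that very large times are negligible, and at that point it bounds a supremum from below where an upper bound is needed. The shortest complete route we know is the one in the introduction of [Grønneberg and Hjort, 2012]. It rests on Theorem 2.12.1 of [van der Vaart and Wellner, 1996], which says that Donsker classes are functionally Donsker, and on its extension to an unbounded time interval. Written out, this route needs three estimates: equicontinuity in the function uniformly in time, equicontinuity in time uniformly in the function, and a bound for large times. The second also uses the integrability of Gaussian suprema.

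Those estimates give convergence of the whole process, which is more than the theorem requires. We use instead the following observation. If the error exceeds a level for the first time at $n$, it is very likely to be almost as large at the next point of a fine geometric grid. It is therefore enough to look at the grid. There the Donsker property handles any finite number of points, and a Chebyshev type bound handles the rest. That bound comes from the same first passage argument.

The ingredients are classical. Comparing a maximum with its restriction to a grid through a first passage time is the method of [Erdős and Kac, 1946], and our Proposition 1(i) is a form of Ottaviani's inequality ([van der Vaart and Wellner, 1996], Proposition A.1.1). Proposition 1(ii) is known. We adapt its blocking proof from [Ledoux and Talagrand, 1991], Section 10.1, with part (i) replacing symmetrization and Lévy's inequality. The reduction of $N_\varepsilon$ to a supremum and the time inversion are as in [Hjort and Fenstad, 1992]. That paper and [Hjort, 2026] also use geometric blocks, for the large times left over by a functional limit theorem. Our contribution is to combine these devices so that no such theorem is needed.

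Section 2 contains the complete proof. Section 3 records the consequence for asymptotically linear estimates whose remainder is small uniformly over large sample sizes.

## 2 Last exit time for the functional Glivenko-Cantelli statistics

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathcal X$, realized as the coordinates of the completed product space, whose probability is written $\Pr$. Let $P_n$ be the empirical measure and $\mathcal F\subset\mathcal L^2(P)$. Put $\|z\|:=\sup_{f\in\mathcal F}|z(f)|$, $S_0:=0$, and

$$S_n(f):=\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad N_\varepsilon:=\sup\{n\ge1:\|P_n-P\|\ge\varepsilon\},$$

with $\sup\emptyset=0$. The hypotheses are as follows.

**H1:** $\mathcal F$ is Donsker. That is, $S_n/\sqrt n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process $G$ with covariance $C(f,g):=Pfg-PfPg$.

**H2:** $\sup_{f\in\mathcal F}|f(x)-Pf|<\infty$ for every $x\in\mathcal X$.

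**H3:** $\mathcal F$ is permissible. We use only the consequence that $\|S_n\|$ is a measurable function of $(X_1,\dots,X_n)$, for the completed product measure.

Thus for $n'\ge n$, $\|S_{n'}-S_n\|$ is a finite random variable, independent of $X_1,\dots,X_n$ and distributed as $\|S_{n'-n}\|$.

**Proposition 1** *Assume (H1), (H2) and (H3).*

(i) *Let $I$ be a nonempty set of positive integers, finite or infinite. To each $n\in I$ attach a nonrandom integer $n'\ge n$ and nonrandom numbers $a_n,b_n$. Then*

$$\Pr\big(\exists n\in I:\|S_n\|>a_n+b_n\big)\le\Pr\big(\exists n\in I:\|S_{n'}\|>a_n\big)+\sup_{n\in I}\Pr\big(\|S_{n'-n}\|>b_n\big).\tag{1}$$

(ii) *There is a finite constant $K$ such that*

$$\Pr(\|S_n\|>t)\le Kn/t^2\qquad\text{for all }n\ge0,\ t>0.\tag{2}$$

**Proof**

(i) Let $\tau$ be the first $n\in I$ with $\|S_n\|>a_n+b_n$. On $\{\tau=n\}$, either $\|S_{n'}\|>a_n$ or $\|S_{n'}-S_n\|>b_n$, and the latter event is independent of $\{\tau=n\}$. Hence

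$$\Pr(\tau<\infty)\le\Pr\big(\exists n\in I:\|S_{n'}\|>a_n\big)+\sum_{n\in I}\Pr(\tau=n)\Pr\big(\|S_{n'-n}\|>b_n\big),$$

which gives (1).

(ii) The finite random variables $\|S_n\|/\sqrt n$ converge in law, so there is $c>0$ with $\Pr(\|S_n\|>c\sqrt n)\le1/4$ for all $n\ge0$. Fix integers $n,k\ge1$ and put $a:=c\sqrt{kn}$. Apply (1) to $I=\{1,\dots,kn\}$, with every element sent to $kn$ and both thresholds equal to $a$. This gives

$$\Pr\Big(\max_{i\le kn}\|S_i\|>2a\Big)\le\frac14+\frac14.$$

Off this event, the $k$ independent variables $\|S_{jn}-S_{(j-1)n}\|$, $1\le j\le k$, are all at most $4a$. So $p:=\Pr(\|S_n\|>4c\sqrt{kn})$ satisfies

$$(1-p)^k\ge\tfrac12\ge(1+1/k)^{-k},\qquad\text{whence}\qquad p\le\frac1{k+1}.$$

The last bound also holds for $k=0$. Taking $k=\lfloor t^2/(16c^2n)\rfloor$ yields (2) with $K=16c^2$. The case $n=0$ is trivial. ■

We now describe the limit. As in [Atlagh *et al.*, n.d.], the Kiefer-Müller process $Z_P$ is the centered Gaussian process on $[0,1]\times\mathcal F$ with

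$$E\,Z_P(s,f)Z_P(t,g)=(s\wedge t)\,C(f,g),$$

taken with bounded continuous paths, where $\mathcal F$ carries the $\mathcal L^2(P)$ pseudo-metric. It is the Brownian motion generated by the law of $G$.

Besides the portmanteau, continuous mapping and Slutsky theorems, we use two basic facts from [van der Vaart and Wellner, 1996], Sections 1.4 and 1.5.

**(A)** If finitely many sequences of random elements depend, at each index, on disjoint sets of the $X_i$, and each converges weakly to a tight limit, then they converge jointly to independent copies of these limits.

**(B)** Since $G$ is a tight Gaussian element of $\ell^\infty(\mathcal F)$, the class $\mathcal F$ is totally bounded for $\rho(f,g):=(\operatorname{Var}_P(f-g))^{1/2}$, and almost all paths of $G$ are $\rho$-continuous.

Since $P(f-g)^2=\rho(f,g)^2+(Pf-Pg)^2$, fact (B) shows that $\mathcal F$ is separable and $G$ is continuous for the $\mathcal L^2(P)$ pseudo-metric too. Continuity of $G$ and $Z_P$ serves only to compute their suprema over countable sets.

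**Proposition 2** *Under (H1), (H2) and (H3), as $\varepsilon\to0$,*

$$\varepsilon^2N_\varepsilon\xrightarrow{d}M^2,\qquad\text{where }M:=\sup_{(s,f)\in[0,1]\times\mathcal F}|Z_P(s,f)|.$$

**Proof**

For an integer $m\ge1$ and a real $t\ge1$, put

$$Y_m(t):=\sqrt m\,\frac{\|S_{\lfloor mt\rfloor}\|}{\lfloor mt\rfloor},\qquad M_m:=\sup_{t\ge1}Y_m(t)=\sqrt m\,\sup_{n\ge m}\|P_n-P\|.$$

We first show that $M_m\xrightarrow{d}M$.

*Step 1: finitely many times.* Fix $1\le t_1<\dots<t_k$ and put $t_0:=0$. By (H1) and (A), the increments $(S_{\lfloor mt_j\rfloor}-S_{\lfloor mt_{j-1}\rfloor})/\sqrt m$ converge jointly to $\sqrt{t_j-t_{j-1}}\,G_j$, where the $G_j$ are independent copies of $G$. Hence the elements $\sqrt m\,S_{\lfloor mt_j\rfloor}/\lfloor mt_j\rfloor$ converge jointly to

$$V_j:=\frac1{t_j}\sum_{i\le j}\sqrt{t_i-t_{i-1}}\;G_i.$$

These are jointly Gaussian and centered, with

$$E\,V_i(f)V_j(g)=\frac{t_i\wedge t_j}{t_it_j}\,C(f,g)=\Big(\frac1{t_i}\wedge\frac1{t_j}\Big)C(f,g).$$

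This is the covariance of the processes $Z_P(1/t_j,\cdot)$. Computing the norms of the limits over a countable dense subset of $\mathcal F$, we obtain

$$\max_{j\le k}Y_m(t_j)\xrightarrow{d}\max_{j\le k}\|Z_P(1/t_j,\cdot)\|.\tag{3}$$

The left side is at most $M_m$. The right side increases to $M$ as the set of the $t_j$ increases to $\mathbb Q\cap[1,\infty)$. Therefore

$$\liminf_{m\to\infty}\Pr(M_m>u)\ge\Pr(M>u)\qquad\text{for all }u>0.\tag{4}$$

*Step 2: the geometric grid.* Fix $x,\delta>0$ and put $q:=1+\delta^3$. For $n\ge m$, let $j$ be the least nonnegative integer with $mq^j\ge n$, and set $n':=\lfloor mq^j\rfloor$. Then $n\le n'\le qn$. Apply (1) with

$$I=\{n:n\ge m\},\qquad a_n=\frac{qxn}{\sqrt m},\qquad b_n=\frac{\delta n}{\sqrt m}.$$

The event on the left of (1) is $\{M_m>qx+\delta\}$. Since $n'\le qn$, the inequality $\|S_{n'}\|>a_n$ implies $Y_m(q^j)>x$. By (2),

$$\Pr\big(\|S_{n'-n}\|>b_n\big)\le\frac{K\delta^3n\,m}{\delta^2n^2}\le K\delta,\qquad \Pr\big(Y_m(q^j)>x\big)\le\frac{Km}{x^2\lfloor mq^j\rfloor}\le\frac{2K}{x^2q^j}.$$

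So for all $m$ and $k$,

$$\Pr(M_m>qx+\delta)\le\Pr\Big(\max_{0\le j\le k}Y_m(q^j)>x\Big)+\frac{2K}{x^2}\sum_{j>k}q^{-j}+K\delta.$$

By (3), the first term on the right has upper limit at most $\Pr(M\ge x)$ as $m\to\infty$. Letting $m\to\infty$ and then $k\to\infty$ gives

$$\limsup_{m\to\infty}\Pr(M_m>qx+\delta)\le\Pr(M\ge x)+K\delta.$$

If $0<x<u$, then $qx+\delta<u$ for small $\delta$. Let $\delta\downarrow0$ and then $x\uparrow u$ to get

$$\limsup_{m\to\infty}\Pr(M_m\ge u)\le\Pr(M\ge u)\qquad\text{for all }u>0.$$

Together with (4), this proves $M_m\xrightarrow{d}M$.

*Step 3: the last exit time.* Let $y>0$ satisfy $\Pr(M^2=y)=0$, and take $m:=\lceil y/\varepsilon^2\rceil$. Since $\varepsilon^2N_\varepsilon\ge y$ means $N_\varepsilon\ge m$,

$$\{M_m>\varepsilon\sqrt m\}\subset\{\varepsilon^2N_\varepsilon\ge y\}\subset\{M_m\ge\varepsilon\sqrt m\}.\tag{5}$$

As $\varepsilon\to0$, we have $m\to\infty$ and $\varepsilon\sqrt m\to\sqrt y$. The probabilities of the first and last events in (5) thus both tend to $\Pr(M^2\ge y)$. ■

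**Remarks**

1. The saving comes from the last term of (1), which is a supremum and not a sum: only the increment following the first passage has to be small. A modulus of continuity in time must control about $1/h$ increments of length $h$ at once. Bound (2) gives each a failure probability of order $h$, which is insufficient for that purpose.

2. The Glivenko-Cantelli property was not used, and it follows from the proof. For fixed $\varepsilon$, $\Pr(N_\varepsilon=\infty)\le\Pr(M_m\ge\varepsilon\sqrt m)\to0$ as $m\to\infty$.

3. The inclusions (5) remain true if $N_\varepsilon$ is defined with a strict inequality. For $\mathcal F=\{f\}$ with $f\in\mathcal L^2(P)$, (H1) is the ordinary central limit theorem and the limit is $C(f,f)\sup_{0\le s\le1}W(s)^2$, with $W$ a standard Wiener process. This is Proposition 1(i) of [Atlagh *et al.*, n.d.].

## 3 Last exit times for asymptotically linear estimates

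Let the random variable $\Delta_n$ be the distance from an estimate based on $X_1,\dots,X_n$ to its target. The following transfer argument is that of [Hjort and Fenstad, 1992]; see also [Grønneberg and Hjort, 2012], Theorem 1.

**Corollary** *Let $\mathcal F$ satisfy (H1), (H2) and (H3), and assume that*

$$D_m:=\sqrt m\,\sup_{n\ge m}\big|\Delta_n-\|P_n-P\|\big|\to0\quad\text{in probability}.\tag{6}$$

*Then $\varepsilon^2\sup\{n\ge1:\Delta_n\ge\varepsilon\}\xrightarrow{d}M^2$ as $\varepsilon\to0$.*

**Proof**

The variable $\sqrt m\sup_{n\ge m}\Delta_n$ differs from $M_m$ by at most $D_m$, so it converges in law to $M$. Step 3 applies unchanged. ■

For instance, let $T_n-\theta=P_nJ+R_n$ in $\mathbb R^d$, with $PJ=0$ and $P|J|^2<\infty$, and let $\Delta_n=|T_n-\theta|$. The class $\mathcal F=\{v\cdot J:|v|\le1\}$ is Donsker by the multivariate central limit theorem, and $\|P_n-P\|=|P_nJ|$ is finite and measurable. Condition (6) holds as soon as $\sqrt m\sup_{n\ge m}|R_n|\to0$ in probability.

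It is not enough that $\sqrt nR_n\to0$ in probability. Take $X_i$ with law $N(\theta,1)$ and $T_n:=\bar X_n+\mathbf 1\{|X_n|\le1/n\}$. Then $\Pr(R_n\ne0)\le1/n$ for every $\theta$. Yet $R_n=1$ infinitely often by the second Borel-Cantelli lemma, so the last exit time is almost surely infinite for $\varepsilon<1$. An application to adaptive estimates, such as the one proposed in Section 3 of [Atlagh *et al.*, n.d.], therefore needs more control of the remainder than an expansion in probability. We do not treat that application or the Gaussian tail estimates of that paper.

## References

[Atlagh *et al.*, n.d.] M. Atlagh, M. Broniatowski, and G. Celant. Last exit times for a class of asymptotically linear estimators.

[Erdős and Kac, 1946] P. Erdős and M. Kac. On certain limit theorems of the theory of probability. *Bull. Amer. Math. Soc.*, 52:292–302, 1946.

[Grønneberg and Hjort, 2012] S. Grønneberg and N.L. Hjort. On the errors committed by sequences of estimator functionals. *Mathematical Methods of Statistics*, 20:327–346, 2012. Also arXiv:2602.23021.

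[Hjort, 2026] N.L. Hjort. The last time the sample mean is $\varepsilon$ away from its target, for infinite variance stable distributions. arXiv:2612.28381, 2026.

[Hjort and Fenstad, 1992] N.L. Hjort and G. Fenstad. On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. *Annals of Statistics*, 20(1):469–489, 1992. Also arXiv:2603.09629.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Robbins *et al.*, 1968] H. Robbins, D. Siegmund, and J. Wendel. The limiting distribution of the last time $s_n\ge n\varepsilon$. *Proc. Nat. Acad. Sci. USA*, 61:1228–1230, 1968.

[Sheehy and Wellner, 1992] A. Sheehy and J.A. Wellner. Uniform Donsker classes of functions. *Annals of Probability*, 20(4):1983–2030, 1992.

[Stute, 1983] W. Stute. Last passage times of M-estimators. *Scand. Jour. Statistics*, 10:301–305, 1983.

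[van der Vaart and Wellner, 1996] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
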